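# A logarithmic guarantee for myopic repair in systems with dependent failures of bounded treewidth or rank

Claude

*Autonomous unpublished manuscript*

## Abstract

A troubleshooter facing several dependent faults commonly acts myopically: it updates the fault probabilities and inspects the component with the best ratio of probability to cost. We prove a guarantee for this rule. We assume that the system works exactly when all of its $n$ components work, and that each component can be inspected without error at no more than its replacement cost. Suppose the failures follow a Bayesian network with bounded treewidth and a bounded number of states per variable, hidden variables allowed. Then, for all costs and probabilities, the expected cost of the rule is $O(\log n)$ times that of the best adaptive strategy. This is tight for the rule at treewidth 2, and on planar networks the rule can lose a polynomial factor.

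The result follows from an $O(r^2\log n)$ guarantee for an extension of the rule to hierarchies of any depth, in which whole modules can be inspected and replaced. Here $r$ bounds the matrix rank of the dependence between a module and the rest of the system. A replaceable module is required to depend on the rest only through whether it is faulty.

## 1 INTRODUCTION

A repair strategy has to remove every fault in a system at low expected cost. [Srinivas, 1995] showed that when components fail independently, the best replacement order can be found by sorting. He also added inspections and a system hierarchy. He closed by suggesting that his index could drive a myopic troubleshooter, and that dependent faults would need further structure, such as a special network topology, to become tractable.

Dependence changes the nature of the problem. In a car, a blown fuse may make a damaged pump more likely and a faulty ignition less likely. An inspection therefore tells us where to look next, and a strategy becomes a decision tree of possibly exponential size. The best strategy may inspect an unlikely component purely for the information it gives. A myopic rule never plans such a move.

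We show that when the dependencies are tree-like, all such planning is worth at most a logarithmic factor. As in Srinivas's model, the system is faulty if and only if some component is faulty, inspections are exact, and inspecting a component costs no more than replacing it. The results are as follows.

- **Networks.** Suppose actions apply to single components, and failures follow a network of treewidth $w$ with at most $k$ states per variable. The probability-to-cost rule and the myopic use of Srinivas's index are both within $O(k^{2w+2}\log n)$ of the adaptive optimum (Theorem 2).
- **Hierarchies.** Suppose modules can also be inspected and replaced, each module has dependence rank at most $r$, and replaceable modules interact with the rest only through their status. An extension of the rule is within $O(r^2\log n)$ of the adaptive optimum (Theorem 1).
- **Topologies.** For binary networks whose moral graphs lie in a minor-closed class, the two single-component rules have a logarithmic ratio exactly when the class has bounded treewidth (Theorem 3 and its corollary).

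The closest earlier guarantee is logarithmic in the number of possible fault patterns, and its algorithm needs a list of them [Navidi *et al*, 2020]. Even a Markov chain can have $2^n$ patterns. That gives a ratio of $O(n)$ in exponential time.

Section 2 defines the model and Section 3 describes the strategy. Section 4 shows that information from elsewhere can only do so much to help find the first fault in a part of the system. Section 5 sums this local bound over a balanced decomposition. Section 6 treats network topologies, and Section 7 examines related work.

## 2 DEFINING THE PROBLEM

There are $n\ge2$ components. Their initial state is a random vector $X\in\{0,1\}^n$ with known distribution $P$, where $X_i=1$ means that component $i$ is faulty.

The components are the leaves of a binary tree, the *hierarchy*. We identify each node with the set of components below it and call it a *module*. Single components are modules, and so is the whole system $R$. A module is faulty if it currently contains a faulty component. There are three kinds of action.

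1. *Inspecting* a module $V$ costs $d_V$ and reveals whether $V$ is faulty.
2. *Replacing* $V$ costs $c_V\ge d_V$ and removes all faults in $V$.
3. A component $i$ that has been inspected and found faulty can be *repaired* at cost $H_i$, where $0\le H_i\le c_i$.

No action creates a fault. The system status is observed for free at the start and after every action, so $d_R=0$. All other $d_V$, and all $c_V$, are positive. Costs are finite for components. For larger modules they may be infinite, which means that the action is unavailable. A hierarchy with higher branching is made binary by adding modules with infinite costs.

A *strategy* is any decision tree that continues until the system works. Let $\mathrm{OPT}$ be the least expected cost of a strategy. In defining $\mathrm{OPT}$ we allow a module that has been inspected once to be reinspected for free, as it is in Srinivas's hierarchical plans. Our own strategy pays for every inspection, so the guarantees hold under either convention.

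A system is *flat* if, apart from the free system status, actions apply only to single components. The hierarchy of a flat system can be chosen freely for the purpose of analysis.

### 2.1 MEASURING DEPENDENCE

For a set $A$ of components, write $P$ as a matrix whose rows are the states of $A$ and whose columns are the states of the other components. Let $\operatorname{rk}(A)$ be its rank. If $A$ is independent of its complement given some variable with $r$ values, then $\operatorname{rk}(A)\le r$. That variable need not be observable.

A module $M$ is *sealed* if, given $X_M\ne0$, the vector $X_M$ is independent of the components outside $M$. In other words, the outside depends on whether $M$ has failed but not on how. Single components and the whole system are always sealed.

A *region* is a pair $G=(M,M')$, where the *top* $M$ is a module and the *hole* $M'$ is either empty or a proper submodule of $M$. The region *owns* the modules $V$ with $V\subseteq M$ and $V\not\subseteq M'$. When we use $G$ as a set of components, we mean $M\setminus M'$.

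**Lemma 1.** *If every module has rank at most $r$, then every region has rank at most $r^2$.*

*Proof.* For disjoint sets $A$ and $B$, view $P$ as a tensor indexed by the states of $A$, of $B$, and of the rest. It is fixed by a projection of rank $\operatorname{rk}(A)$ on the first index and by a projection of rank $\operatorname{rk}(B)$ on the second. Hence it is fixed by their tensor product, and $\operatorname{rk}(A\cup B)\le\operatorname{rk}(A)\operatorname{rk}(B)$. Apply this to $R\setminus M$ and $M'$, noting that complementary sets have equal rank. ∎

## 3 THE MYOPIC STRATEGY

We first simplify the costs. Set $c_i$ to $\min(c_i,d_i+H_i)$ and delete the repair action. This at most doubles $\mathrm{OPT}$, since a strategy that repairs $i$ has already paid $d_i$. Then round each finite $c_V$ up to a power of two, which again at most doubles $\mathrm{OPT}$.

Our strategy replaces a module only after inspecting it and finding it faulty. It can therefore be run in the original model, with repairs in place of component replacements, at no greater cost. Through Section 5 we use the simplified costs.

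Given the history so far, let $q(A)$ be the probability that the set $A$ currently contains a fault. A module $V$ is *suspect* if $q(V)>1/2$. Put
$$\hat c_V=\min_{M\supseteq V}c_M .$$
To *renew* $V$, inspect a module $M$ that attains this minimum and replace $M$ if it is faulty. Renewal costs at most $2\hat c_V$ and leaves $V$ free of faults.

The *price* of a module is
$$\pi(V)=\begin{cases} d_V/q(V)&\text{if $V$ is a component or is not suspect,}\\ \hat c_V&\text{otherwise,}\end{cases}$$
where division by zero gives $\infty$. For a suspect module $U$, let $\lambda(U)$ be $\min_{V\subseteq U}\pi(V)$ rounded down to an integer power of two.

The strategy has an integer parameter $L$ and keeps an *account*, initially zero, for each module. While the system is faulty it repeats the following *step*, breaking ties deterministically.

1. **Focus.** Choose an inclusion-minimal suspect module $U$ with $d_U\le\lambda(U)/4$. One exists because $R$ qualifies. We call $U$ the *scope* and $\lambda=\lambda(U)$ the *level* of the step.
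2. **Act.** Choose $V\subseteq U$ of least price. If $V$ is a component or is not suspect, inspect it, with *base charge* $d_V$. Otherwise renew it, with base charge $\hat c_V$. If $V$ is a component and is found faulty, also renew it, with *extra charge* $\hat c_V$.
3. **Cut losses.** Add the charges to the account of every module containing $V$. If some such module $M$ now has an account of at least $Lc_M$, inspect the largest such $M$ and replace it if it is faulty.

An inspection whose outcome is already certain may be skipped in execution.

**Theorem 1.** *In the model of Section 2, suppose that every module has rank at most $r$ and every module with finite replacement cost is sealed. With $L=\lceil9\log_2n\rceil$, the myopic strategy has expected cost*
$$O(r^2\log n)\cdot\mathrm{OPT}.$$
*If $L$ is instead the number of levels of the hierarchy, the expected cost is $O(rL)\cdot\mathrm{OPT}$. The implied constants are absolute.*

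The proof uses the following properties of a step.

**Lemma 2.** *Consider a step with scope $U$ and level $\lambda$ that acts on $V$.*

*(a) Every module $K\subsetneq U$ has $q(K)\le4d_K/\lambda$. If $d_K\le\lambda/4$, then $q(K)\le1/4$.*

*(b) We have $\pi(V)<2\lambda$, and the total charge of the step is at most $2\hat c_V$.*

*Proof.* (a) If $K$ is not suspect, then $\pi(K)\ge\lambda$ gives $q(K)\le d_K/\lambda$. If $K$ is suspect, minimality of $U$ gives $d_K>\lambda(K)/4\ge\lambda/4$. Both claims follow.

(b) The first claim holds by the definition of $\lambda$. For the second, it suffices to show that an inspected $V$ has $d_V\le c_M$ for every $M\supsetneq V$.

If $M$ is not suspect, then $M\subsetneq U$. So $d_V/q(V)\le d_M/q(M)$, and $q(V)\le q(M)$ gives $d_V\le d_M\le c_M$.

Now suppose $M$ is suspect. A suspect component $i$ has $\lambda(i)<2d_i$, so $U$ is not a component. Hence $M\cap U$ is a suspect module that is not a component, and $d_V\le\pi(V)\le\hat c_{M\cap U}\le c_M$. ∎

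### 3.1 A SANITY CHECK: THREE SPECIAL CASES

In a flat system the scope is always $R$. The strategy inspects the component with least $d_i/q(i)$ and repairs it if necessary. With a single fault, this is the ordering of [Kalagnanam & Henrion, 1988].

With independent failures, every module has rank 1 and is sealed. Theorem 1 then gives a ratio of $O(\log n)$ in Srinivas's hierarchical model, for any depth and branching factor. The comparison includes strategies that skip levels or interleave work on different modules, which hierarchical plans cannot do.

Finally, place the components at the vertices of a complete binary tree, and let those on a uniformly random root-to-leaf path be faulty. Take the system to be flat, with $c_i=d_i=1$ and $H_i=0$. Grouping by subtrees gives a hierarchy of rank 2. Every fixed sequence costs $\Omega(n)$, whereas following the path costs $O(\log n)$. So a guarantee against fixed sequences alone would be far weaker than Theorem 1.

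### 3.2 COMPUTING THE POSTERIORS

Let $h$ be the history of the myopic strategy at the start of a step. Since the strategy is deterministic, $h$ is an event about $X$. Let $K_1,\dots,K_m$ be the maximal modules replaced in $h$, and write $A^\circ=A\setminus\bigcup_jK_j$. Thus $q(A)=P(X_{A^\circ}\ne0\mid h)$.

**Lemma 3.** *The event $h$ is a conjunction of*

*(i) for each $j$, a condition on $X_{K_j}$ alone that implies $X_{K_j}\ne0$, and*

*(ii) conditions of the form $X_{V^\circ}=0$ or $X_{V^\circ}\ne0$, for modules $V$.*

*If the $K_j$ are sealed, then $(X_{K_1},\dots,X_{K_m})$ is independent of $X_{R^\circ}$ given $h$.*

*Proof.* Fix the sequence of actions in $h$. The observations of submodules of $K_j$ depend only on $X_{K_j}$. They include the positive inspection made just before $K_j$ was replaced. This gives (i), and shows that $K_j$ stayed faulty until its replacement.

Any other observed module $V$ is the union of $V^\circ$ and some of the $K_j$. If one of those $K_j$ was replaced after the observation, the outcome is implied by (i). Otherwise the outcome says whether $X_{V^\circ}\ne0$. This gives (ii).

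On the event that every $X_{K_j}$ is nonzero, sealing lets us factor $P$ into one function of each $X_{K_j}$ and one function of $X_{R^\circ}$. Conditions (i) and (ii) preserve this factorization. ∎

The strategy takes $O(n^2)$ steps. Indeed, fewer than $2n$ steps can make $q(V)$ vanish for a new module $V$, and these include all steps with a replacement. Every other step raises some $q(V)$ from at most $1/2$ to 1, where it stays until the next replacement.

Each step needs only the numbers $q(V)$. For example, suppose each module has an interface variable $Z_V$ with $r$ values. Suppose also that the joint distribution is a product of factors on $(Z_V,Z_{V_1},Z_{V_2})$, for a module and its children, and on $(Z_i,X_i)$. Then all modules have rank at most $r$. Give each module one further bit, the OR of its children's bits, except that each $K_j$ must have bit 1 and passes 0 to its parent. By Lemma 3, one propagation on this tree computes every $q(V)$ in $O(nr^3)$ arithmetic operations.

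## 4 A LOCAL LOWER BOUND

In this section and the next we assume the hypotheses of Theorem 1. Fix an optimal strategy $T^*$, and imagine running it on a separate copy of the system with the same initial state $X$.

Call a module *covered* if $T^*$ replaces it or a module containing it. For a region $G$, let $D_G$ be the sum of $d_V$ over the distinct modules owned by $G$ on which $T^*$ acts. Since $d_V\le c_V$, the strategy $T^*$ pays at least $D_G$ for these actions.

We want to show that $D_G$ is often large when $G$ probably contains a fault and its prices are high. The difficulty is that $T^*$ may have learned things elsewhere that the myopic strategy has not. The next lemma limits the value of that knowledge. Its proof is the maximal-volume argument used for barycentric spanners [Awerbuch & Kleinberg, 2008].

**Lemma 4.** *Let $\mu(a,y)$ be a nonnegative matrix of rank at most $\rho$, with row sums $\mu(a)$. There is a vector $w\ge0$ with $\sum_yw(y)\le\rho$ such that $\mu(a,y)\le\mu(a)w(y)$ for all $a,y$.*

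*Proof.* Scale each nonzero row to have sum 1. Among the scaled rows, choose a basis of the row space that spans a parallelepiped of maximum volume. By Cramer's rule, every scaled row is a combination of the basis rows with coefficients in $[-1,1]$. Let $w$ be the sum of the basis rows. ∎

**Lemma 5.** *Let a step begin at history $h$, with scope $U$ and level $\lambda$. Let $\Gamma=(M,M')$ be a region with $M\subseteq U$ and $\operatorname{rk}(\Gamma)\le\rho$. For every $t>0$,*
$$P(D_\Gamma>t\mid h)\ \ge\ q(\Gamma)-P(M\text{ is covered}\mid h)-\frac{8\rho t}{\lambda}.\tag{1}$$

*Proof.* Let $E$ be the event $X_{\Gamma^\circ}\ne0$, so that $P(E\mid h)=q(\Gamma)$. Let $B$ be the event that $E$ holds, $M$ is not covered, and $D_\Gamma\le t$. We must show that $P(B\mid h)\le8\rho t/\lambda$.

Refine $h$ to an event $h^+$ by fixing the initial states of all replaced components. By Lemma 3 this changes no $q(A)$, and it suffices to prove the bound for each $h^+$. Write $X=(a,y)$, where $a$ is the state of $\Gamma$, and put
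$$\mu(a,y)=P\big(X=(a,y),\,E\mid h^+\big).$$

*The rank of $\mu$ is at most $2\rho$.* Split the columns into two groups according to whether $X_{(M')^\circ}=0$. Consider a condition of type (ii) on a module $V$.

- If $V\subseteq\Gamma$, it concerns $a$ alone.
- If $V$ is disjoint from $\Gamma$, it concerns $y$ alone.
- If $V\supseteq M$, its truth value is constant on $E$.
- Otherwise $M'\subsetneq V\subsetneq M$. Within each group of columns, the condition concerns $a$ alone.

The event $E$ and each fixed component value also concern $a$ alone or $y$ alone. So within each group, $\mu$ is obtained from $P$ by zeroing rows and columns and rescaling. This proves the rank bound. Lemma 4 now gives a dominating vector $w$ with $\sum_yw(y)\le2\rho$.

*A dry run.* Let $a^0$ be zero on $\Gamma^\circ$ and take the fixed values on the rest of $\Gamma$. For each $y$, run $T^*$ on the state $(a^0,y)$, but always report the modules containing $M$ as faulty. Stop if $T^*$ prescribes no action.

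List the proper submodules of $M$ owned by $\Gamma$ in the order in which this run first acts on them. Let $S(y)$ be the longest initial segment whose inspection costs sum to at most $t$.

Now take $(a,y)\in B$ with $\mu(a,y)>0$. The states $a$ and $a^0$ differ exactly at the faults in $\Gamma^\circ$. The real run of $T^*$ must remove these faults, and it does not cover $M$. So at some point it acts on a proper submodule $V$ of $M$ that contains one of them. Consider the first such action.

Until then, all modules containing $M$ are faulty. Every other module inspected so far contains no component on which $a$ and $a^0$ differ. The real run and the dry run therefore take the same actions, up to and including the action on $V$. Since $D_\Gamma\le t$, we have $V\in S(y)$.

*A union bound.* For a module $V$, let $F_V$ be the set of states $a$ with a fault in $V\cap\Gamma^\circ$. Then $\sum_{a\in F_V}\mu(a)\le q(V)$. Using Lemma 2(a),
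$$P(B\mid h^+)\le\sum_y\sum_{V\in S(y)}\sum_{a\in F_V}\mu(a,y)\le\sum_yw(y)\sum_{V\in S(y)}q(V)\le2\rho\cdot\frac{4t}{\lambda}.\qquad∎$$

## 5 THE COST OF THE MYOPIC STRATEGY

### 5.1 BALANCING THE HIERARCHY

A *decomposition* is a rooted tree of regions with root $(R,\emptyset)$, in which each region $G$ has at most two children. The children own disjoint subsets of the modules owned by $G$. Together they own all of those modules, except possibly the top of $G$.

The regions owning a given module form a path starting at the root. So in a decomposition with at most $L$ levels,
$$\sum_G\mathbb E[D_G]\le L\cdot\mathrm{OPT}.\tag{2}$$
The decomposition has $n$ leaves, so also $L\ge\log_2(2n)$.

The hierarchy itself is a decomposition, with all holes empty. A deep hierarchy can be balanced by the familiar method of [Brent, 1974].

**Lemma 6.** *There is a decomposition with at most $9\log_2n$ levels.*

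*Proof.* To *cut* $(M,M')$ at a module $K$ strictly between $M'$ and $M$, give it the children $(M,K)$ and $(K,M')$. If $M'$ is a child of $M$, we may instead *drop the top*, leaving the sibling of $M'$ with no hole.

Consider a region with $s\ge2$ components. If it has no hole, descend through larger children to the first module of size at most $2s/3$, and cut there. Both parts have size at most $2s/3$.

If it has a hole, let $M=M_0\supset\dots\supset M_\ell=M'$ be the path to the hole. Take the largest $j$ with $|M\setminus M_j|\le s/2$. Cut at $M_j$ and at $M_{j+1}$, omitting a cut at an endpoint. The outer parts have size at most $s/2$. Drop the top of the middle part and, unless a single component remains, apply the previous paragraph.

Thus sizes shrink by a factor of $2/3$ within four levels. A region of size 1 needs at most one more level. The total is at most $4\log_{3/2}n+2\le9\log_2n$. ∎

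For the first claim of Theorem 1, use this decomposition and put $\rho=r^2$. For the second, use the hierarchy itself and put $\rho=r$. In both cases we prove a ratio of $O(\rho L)$.

### 5.2 THE ACCOUNTS

Let $S$ be the total of all charges in a run.

**Lemma 7.** *The account of a module $M$ never exceeds $(L+2)c_M$. The cost of the run is at most $6S$.*

*Proof.* Once the account of $M$ reaches $Lc_M$, the module is cleared of faults and no later step acts inside it. By Lemma 2(b), the last step adds at most $2c_M$. This proves the first claim.

The actions in part 2 of the steps cost at most $2S$. Consider the modules selected in part 3. Each is selected at most once. Each is strictly cheaper to replace than all its proper ancestors, since otherwise a larger module would have been selected. So selected modules of equal cost are disjoint, and for each value of the cost their replacement costs sum to at most $S/L$.

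No selected cost exceeds $S$, and at most $L$ powers of two lie in $(S/(2n),S]$. These values contribute at most $S$ in total. Smaller values also contribute at most $S$, because there are fewer than $2n$ modules. Including the inspections, part 3 costs at most $4S$. ∎

By Lemma 7, the charges of steps that act on covered modules total at most $L+2$ times the cost of $T^*$. This includes all extra charges, because every faulty component is covered.

Call a step that acts on $V$ at history $h$ *open* if
$$P(V\text{ is covered}\mid h)<1/16.$$
The base charge $b$ of a step is determined by $h$. If the step is not open, then $b\le16\,\mathbb E[\,b\cdot\mathbf 1\{V\text{ is covered}\}\mid h\,]$. Writing $S_{\rm open}$ for the total base charge of open steps, we get
$$\mathbb E[S]\le17(L+2)\,\mathrm{OPT}+\mathbb E[S_{\rm open}].\tag{3}$$

Every open inspection step has $q(V)\le1/2$. For a component this holds because $q(V)\le P(V\text{ is covered}\mid h)$. For a larger module it holds by the definition of the strategy.

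### 5.3 THE OPEN STEPS

Consider an open step with scope $U$ and level $\lambda$ that acts on $V$. On the path of regions owning $V$, let $G$ be the last one with $q(G\cap U)>1/4$. The root region satisfies this inequality, so $G$ exists. We say that the step has *type* $(G,\lambda)$. Let $p(G,\lambda)$ be the probability that some step has this type.

We show that each occurrence of a type is evidence of cost for $T^*$, and that the myopic strategy spends little on any one type.

**Lemma 8.** $p(G,\lambda)\le8\,P\big(D_G>\lambda/(128\rho)\big)$.

*Proof.* Write $G=(M,M')$, and let $h$ be a history at which the type occurs for the first time. The modules $M$ and $U$ both contain $V$, and $V\not\subseteq M'$. So $\Gamma=(M\cap U,\ M'\cap U)$ is a region. Its components are $G\cap U$, and every module it owns is owned by $G$.

Its rank is at most $\rho$, by Lemma 1 or because it has no hole. If its top is covered, then so is $V$. Equation 1 with $t=\lambda/(128\rho)$ gives
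$$P(D_G>t\mid h)\ge\tfrac14-\tfrac1{16}-\tfrac1{16}=\tfrac18 .$$
These histories $h$ are disjoint events of total probability $p(G,\lambda)$. Summing over them proves the lemma. ∎

**Lemma 9.** *The expected total base charge of the steps of type $(G,\lambda)$ is at most $60\lambda\,p(G,\lambda)$.*

*Proof.* In a step of this type, either $V$ is the top of $G$, or $V$ is owned by a child $W=(N,N')$ of $G$ with
$$q(W\cap U)\le1/4.\tag{4}$$

*Renewals.* The top of $G$ is renewed at most once. In the second case, $q(V)>1/2$ and Equation 4 force $V\supseteq N'$ and $q(N')>1/4$. The renewal clears $N'$, so this happens at most once for each child. There are thus at most three renewals of this type, each with charge below $2\lambda$.

*Inspections.* We claim that there are at most nine sets of components, determined by $G$ and $\lambda$, such that at every inspection step of this type one of them, $A$, satisfies
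$$V\subseteq A\quad\text{and}\quad q(A)\le3/4.\tag{5}$$
If $V$ is the top of $G$, take $A=V$. Otherwise there are two cases.

- If $V$ is disjoint from $N'$, take $A=(N\cap U)\setminus N'$. Equation 4 gives $q(A)\le1/4$.
- If $V$ contains $N'$, take $A=N\cap U$. Then $q(A)\le q(W\cap U)+q(V)\le3/4$.

It remains to show that $N\cap U$ has at most two possible values for each child $W$. One is $N$. Suppose instead that $U\subsetneq N$. Since $q(U)>1/2$, Equation 4 forces $U\supsetneq N'$ and $q(N')>1/4$. By Lemma 2(a), no module $K$ with $N'\subseteq K\subsetneq U$ has $d_K\le\lambda/4$. But $d_U\le\lambda/4$. So $U$ is the smallest module containing $N'$ whose inspection cost is at most $\lambda/4$, and it is determined by $W$ and $\lambda$. Each child thus contributes at most four sets, which proves the claim.

Fix one of these sets $A$. Let $J$ be the number of inspections of this type that are assigned to $A$ and come out positive. At the start of any step assigned to $A$, Equation 5 says that $A$ is free of faults with conditional probability at least $1/4$. In that event, neither this inspection nor any later one inside $A$ is positive.

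Apply this at the first such step, and at the first such step after each positive outcome. We get $P(J\ge j)\le(3/4)^jp(G,\lambda)$ for $j\ge1$, and so $\mathbb E[J]\le3p(G,\lambda)$.

By Lemma 2(b), each inspection has charge $d_V<2\lambda q(V)$, and it is positive with conditional probability $q(V)$. The expected charge assigned to $A$ is therefore at most $2\lambda\,\mathbb E[J]\le6\lambda\,p(G,\lambda)$. The nine sets and the three renewals together give the bound. ∎

*Proof of Theorem 1.* The powers of two below a number $x$ sum to at most $2x$. Lemmas 8 and 9 and Equation 2 give
$$\mathbb E[S_{\rm open}]\le480\sum_G\sum_\lambda\lambda\,P(\lambda<128\rho D_G)\le480\cdot256\,\rho\sum_G\mathbb E[D_G]\le2^{17}\rho L\cdot\mathrm{OPT}.$$
Equation 3 and Lemma 7 now bound the expected cost by $O(\rho L)\cdot\mathrm{OPT}$. Undoing the simplification of costs loses a factor of at most 4. ∎

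The sum over levels is geometric. This is why the ratio depends neither on the range of the costs nor on the smallest probability.

## 6 NETWORK TOPOLOGY

We now consider flat systems in which the $X_i$ are among the variables of a Bayesian network. All other variables are hidden. The treewidth of a network means that of its moral graph.

The two *index rules* inspect a component with $q(i)>0$ that minimizes
$$\frac{d_i}{q(i)}\qquad\text{or}\qquad d_i\,\frac{1-q(i)}{q(i)},$$
and repair it if it is faulty. The second is Srinivas's index with posteriors in place of priors. Each rule takes at most $n$ steps and uses only posterior marginals.

**Theorem 2.** *In a flat system whose network has treewidth $w$ and at most $k$ states per variable, both index rules have expected cost $O(k^{2w+2}\log n)\cdot\mathrm{OPT}$.*

*Proof.* Take a rooted tree decomposition of width $w$. For each component $i$, attach a new leaf bag $\{X_i\}$ to a bag containing $X_i$. Make the tree binary by duplicating bags. Delete branches with no new leaf and suppress nodes with one child. The result is a hierarchy on the components.

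Each module is independent of its complement given the variables in one bag, so its rank is at most $k^{w+1}$. Only single components can be replaced, and they are sealed. Theorem 1 therefore applies to the first rule.

For the second rule, take $U=R$ and define $\lambda$ from $\min_jd_j/q(j)$ as before. Lemma 2(a) and the bound on the charge of a step still hold. The only other property of the chosen component that we used was $\pi(V)<2\lambda$, and only for open steps, in Lemma 9. At an open step $q(i)<1/16$, so
$$\frac{d_i}{q(i)}\le\frac{16}{15}\,d_i\frac{1-q(i)}{q(i)}\le\frac{16}{15}\min_j\frac{d_j}{q(j)}<3\lambda .$$
Only the constant changes. ∎

### 6.1 TIGHTNESS

In the next theorem $c_i=d_i=1$ and $H_i=0$. Both index rules then inspect a component that is most likely to be faulty. Conditioning on the system being faulty scales all marginals equally, so we can ignore it when comparing them.

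**Theorem 3.** *There are infinite families of flat unit-cost systems on which the ratio of either index rule to $\mathrm{OPT}$ is*

*(a) $\Omega(\log n)$, with binary networks of treewidth 2;*

*(b) $\Omega(r/\log r)$, with hierarchies that have rank at most $r$ and $O(\log r)$ levels;*

*(c) $\Omega(n^{1/3}/\log n)$, with binary networks of polynomial size whose moral graphs are planar.*

*Proof.* (a) We adapt the bad example for greedy set cover [Johnson, 1974]. Take $m=2^{k+1}$ independent groups. Each has components numbered $1,\dots,k$ and three *hub* components. With probability $2^{-j-1}$, for $1\le j\le k$, the faults of a group are component $j$ and one uniformly random hub. Otherwise the group has no fault.

The indicators that the faulty numbered component has index at least $j$ form a binary Markov chain, and each numbered component is determined by at most two consecutive indicators. A second chain from the first indicator generates the hubs. This network has treewidth 2.

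Inspecting the hubs of each group, and scanning the numbered components in order when a hub is faulty, has expected cost at most $m(3+\sum_jj2^{-j-1})\le4m$.

Suppose that just components $1,\dots,j-1$ of a group have been inspected and found working. Then component $j$ has posterior $1/(2^j+2)$. Later components have less, and each hub has less than two thirds of this value. So within a group, the rule takes the numbered components in order until it finds a fault or exhausts them.

If some group has its fault at $k$, the rule reaches that fault only after inspecting components $1,\dots,k-1$ in every fault-free group. A given group is fault-free with probability above $1/2$. Independently, another group has its fault at $k$ with probability $1-(1-1/m)^{m-1}\ge1/2$. The rule therefore has expected cost at least $m(k-1)/4$. Since $n=(k+3)2^{k+1}$, the ratio is $\Omega(\log n)$.

(b) Let $N=2^k$. Take $N$ *pools*, each with $N$ components at the leaves of a complete binary tree. Each pool has exactly one faulty component, chosen uniformly and independently. Also choose an independent uniform *key* $s\in\{1,\dots,2N\}$.

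Give each non-root vertex of each tree a row of $2N$ further components, called *flags*. Flag $s$ in a row is faulty exactly when the pool's fault lies below that vertex. All other flags work.

Until a flag is inspected, every flag has posterior at most $1/(2N)$. An unresolved pool has a component with posterior at least $1/N$. So the rule resolves all pools first, at expected cost $N(N+1)/2$.

A better strategy resolves one pool and scans the row at its faulty leaf to learn $s$. It then follows the flags down every tree. This costs at most $3N+N(2k+1)$, so the ratio is at least $N/(4k+8)$.

For the hierarchy, let the module of a vertex be the union of its row and everything below it. Split the rows and the set of pools by repeated halving. Every module is independent of its complement given $s$ and at most one bit, which says whether a pool's fault lies below a given vertex. So $r=4N$ bounds all ranks, and there are $O(\log N)$ levels.

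(c) The system in (b) has $n=\Theta(N^3)$. It is generated from fair coins by a polynomial-size Boolean circuit of fan-in two. Draw the circuit with all wires directed downward, and replace each crossing by the three-XOR crossover [McColl, 1981]. Insert copy gates so that every two-input gate has at most one outgoing wire.

Regard the coins and internal gates as hidden variables. The two wires entering a gate are adjacent in the drawing, so the edge joining its parents can be drawn alongside them. The moral graph is therefore planar. ∎

A minor-closed class of graphs that omits some planar graph has bounded treewidth [Robertson & Seymour, 1986]. Theorems 2 and 3(c) thus give a dichotomy.

**Corollary.** *Consider flat systems given by binary networks whose moral graphs lie in a fixed minor-closed class. If the class has bounded treewidth, both index rules have ratio $O(\log n)$. Otherwise their ratio is $\Omega(n^{1/3}/\log n)$ on an infinite family of such systems.*

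### 6.2 THE SEALING CONDITION

Sealing cannot be dropped from Theorem 1. Take a complete binary tree with a component at each of its $N$ leaves. At each internal vertex place a pair of components, exactly one of which is faulty, uniformly and independently. The pair acts as an arrow pointing left or right. The one faulty leaf is the leaf reached by following the arrows. Grouping by pairs and subtrees gives ranks at most 3.

Give the components unit costs as above, and let each pair be a module with $c=d=1/N$. The myopic strategy first replaces every pair, which destroys the arrows unread. It then pays $\Omega(N)$ to find the leaf. Reading the arrows first solves the problem at cost $O(\log N)$.

## 7 DISCUSSION

Work on repair has taken two routes: exact algorithms for restricted models, and greedy methods for general ones. [Kalagnanam & Henrion, 1988] and [Srinivas, 1995] take the first, as do [Srinivas & Horvitz, 1995], who optimize over hierarchical plans. [Heckerman *et al*, 1995] take the second. Our results join the two routes by giving a structural restriction under which the greedy method has a guarantee.

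[Vomlelová, 2003] and [Lín, 2013] prove hardness results for related troubleshooting models. Choosing a fixed replacement sequence under arbitrary dependence is a submodular search problem, for which [Fokkink *et al*, 2019] give a 2-approximation using a probability oracle. As Section 3.1 shows, fixed sequences can be far from optimal once inspections are available.

The closest result is that of [Navidi *et al*, 2020], which builds on [Gupta *et al*, 2017]. For a flat system with $m$ explicitly listed fault patterns, it gives a ratio of $O(\log m+\log n)$ with no restriction on the dependence. Their analysis follows one path through the optimal decision tree and applies a union bound, and our dry run uses the same idea. We apply it within each region, with the outside state revealed, and use rank to pay for revealing it. This is what removes the dependence on $m$. Part 3 of our strategy is the standard rent-or-buy rule, and the ranks of the modules are the hierarchical tensor ranks of [Grasedyck, 2010].

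Adaptive submodularity [Golovin & Krause, 2011] does not apply to the number of faults found, since one discovery can make others more likely. [Jiang *et al*, 2019] prove a polynomial lower bound on the approximation ratio for finding a given number of positives under general dependence. [Choo *et al*, 2025] give an optimal index policy for testing on Markov forests, but with discounted rewards and with tests confined to a frontier. For locating a single target in a tree, constant ratios are known [Szyfelbein, 2025], and our bound does not improve on them.

### 7.1 REMAINING QUESTIONS

Our constants are large and have not been optimized, so the guarantees are asymptotic. The lower bounds in Section 6 concern the myopic rules only. We do not know whether some other polynomial-time strategy achieves a constant ratio at bounded treewidth.

The model also excludes general sensors, whose readings call for no repair. The dry run relies on every abnormal reading pointing to a fault that must eventually be removed. The example of Section 6.2 suggests that handling such sensors would require lookahead.
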